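\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asymptotic Optimality of Maddah-Ali--Niesen Caching Among\\ Nonlinear Codes with Local Placement or Cancellation Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching is considered with $N$ files and $K$ users, each storing a fraction $\gamma$ of the library. As $N,K\to\infty$, the rate $(1-\gamma)/\gamma$ of Maddah-Ali and Niesen is shown to be optimal among all codes that meet either one of two conditions: the placement acts separately on blocks of the library that involve $o(N)$ files each, or each user decodes by cancelling an interference term computed from its cache. Placement and delivery may both be nonlinear, and the file size is arbitrary. For finite $N\geq K$ and blocks involving at most $b$ files, the rate is at least $(K-t)/(t+3b)$, where $t=\gamma K$. Codes that meet neither condition are not covered.
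\end{abstract}

\section{Introduction}

Maddah-Ali and Niesen \cite{MAN} studied a server that holds $N$ files and serves $K$ users, each with a cache of size $M=\gamma N$. When $t=\gamma K$ is an integer, their scheme meets every demand at the rate
\begin{align}
R=\frac{K-t}{t+1}=\frac{1-\gamma}{\gamma+1/K}. \label{eqn:man}
\end{align}
It stores uncoded bits, and for $N\geq K$ no uncoded placement does better \cite{WTP,YMAuncoded}. Coded placement can do better \cite{MAN,GV,TianChen}, and the basic question is by how much.

For small systems, Tian \cite{TianNote,TianSymmetry} attacked this question with computed Shannon-type outer bounds, starting from $N=K=3$. Even there the bound is not matched by any known code. Cao and Xu \cite{CaoXu} closed the gap for linear codes by using common information, which nonlinear codes need not possess. For general systems, Yu, Maddah-Ali and Avestimehr \cite{YMAfactor} determined the optimal rate within a factor of about two. This factor does not go away as the system grows. For small $\gamma$ and $N,K\to\infty$, their outer bound is about $1/(2\gamma)$, while (\ref{eqn:man}) is about $1/\gamma$.

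In this note the factor is removed for two large families of codes. In the first, the caches may hold arbitrary functions of blocks that mix many files, and nothing is assumed about delivery or decoding. In the second, nothing is assumed about placement or delivery, and the users decode by interference cancellation. The second family contains all linear codes. Consequently, to beat (\ref{eqn:man}) by a constant factor in large systems with fixed $\gamma$, a code must both mix a constant fraction of all the files in one block and decode by some other means than cancellation. We do not settle whether such codes exist.

The closest earlier work in technique is Tian's recent converse for nonlinear regenerating codes \cite{TianRegen}, which also conditions repeatedly on auxiliary random variables from outside the problem. There the auxiliary variables are conditional copies of the stored contents. Here they solve optimization problems, and they sort the library by how widely it is cached. An outer bound for a different structured placement, called row-wise, is given in \cite{Tuninetti}.

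\section{Asymptotically Tight Outer Bounds}
\label{sec:main}

The model is that of \cite{MAN}, with zero-error decoding. The files $W_0,\ldots,W_{N-1}$ consist of independent uniform bits (or symbols), and $V$ denotes the whole library. Entropies are normalized so that $H(W_i)=1$. For $k=0,\ldots,K-1$, the cache $Z_k$ is a function of $V$ with $H(Z_k)\leq M=\gamma N$, where $0\leq\gamma\leq1$. For a demand $d=(d_0,\ldots,d_{K-1})$, the message $X_d$ is a function of $V$ with $H(X_d)\leq R$, and $H(W_{d_k}|Z_k,X_d)=0$ for every $k$.

\begin{definition}
A placement is \emph{$b$-local} if the bits of the library can be partitioned into blocks $V_s$, each containing bits from at most $b$ files, so that every cache is a tuple $Z_k=(Z_{k,s})_s$ in which $Z_{k,s}$ is a function of $V_s$.
\end{definition}

Blocks may have any size, and a file may be spread over any number of blocks. Uncoded placement and arbitrary coding within each file are both $1$-local.

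\begin{definition}
A code has \emph{cancellation decoding} if, for every user $k$ and demand $d$, there is a function $C_{k,d}$ of $Z_k$ such that
\begin{align}
H(W_{d_k}|C_{k,d},X_d)=H(C_{k,d}|W_{d_k},X_d)=0. \label{eqn:cancel}
\end{align}
\end{definition}

This holds whenever the decoders have the form $W_{d_k}=\chi_{k,d}(X_d)-\psi_{k,d}(Z_k)$ in some group, where $\chi_{k,d}$ and $\psi_{k,d}$ are arbitrary functions. Every linear code, over any finite field, has decoders of this form.

\begin{theorem}\label{thm:local}
Every code with a $b$-local placement satisfies
\begin{align}
R&\geq\frac{1-\gamma}{\gamma+3b/\min\{N,K\}}, \label{eqn:local1}\\
R&\geq\frac{1}{\gamma+3\sqrt{b/N+1/K}}-1. \label{eqn:local2}
\end{align}
\end{theorem}

For $N\geq K$, the bound (\ref{eqn:local1}) reads $R\geq (K-t)/(t+3b)$. Coding across $b$ files can therefore raise the multicast gain $t+1$ in (\ref{eqn:man}) to at most $t+3b$.

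\begin{theorem}\label{thm:cancel}
Let $\epsilon>0$. There is an $n_0(\epsilon)$ such that every code with cancellation decoding and $N,K\geq n_0(\epsilon)$ satisfies
\begin{align}
R\geq\frac{1}{\gamma+\epsilon}-1. \label{eqn:cancel1}
\end{align}
Moreover, for each $N$ there is a $K_0(N,\epsilon)$ such that every code with cancellation decoding and $K\geq K_0(N,\epsilon)$ satisfies
\begin{align}
R\geq\frac{N-M}{M+2}-\epsilon. \label{eqn:cancel2}
\end{align}
Neither threshold depends on $M$ or on the file size.
\end{theorem}

The scheme of \cite{MAN}, with memory sharing between integer values of $t$, is $1$-local and linear. Its rate tends to $(1-\gamma)/\gamma$ as $K\to\infty$. Together with (\ref{eqn:local2}) and (\ref{eqn:cancel1}), this gives the following.

\begin{corollary}
Fix $\gamma\in(0,1]$, and let $N,K\to\infty$ in any manner, with $1\leq b=o(N)$. The infimum of the rate over all codes that have a $b$-local placement or cancellation decoding converges to $(1-\gamma)/\gamma$.
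\end{corollary}

Section \ref{sec:layers} constructs the auxiliary random variables, and Section \ref{sec:chains} proves the two theorems. All random variables below have finite alphabets, and $\E_k$ denotes the average over the users.

\section{Layer Structure}
\label{sec:layers}

An uncoded placement can be sorted into layers by the fraction of users that store each bit. We need a substitute that makes sense for any placement. Fix a positive integer $J$, and let
\begin{align*}
\theta_j=1-j/J,\qquad j=0,1,\ldots,J.
\end{align*}
A \emph{chain} for a random variable $V$ is a sequence $T_0,\ldots,T_J$, jointly distributed with $V$, such that $T_0$ is constant, $T_j$ is a function of $T_{j+1}$, and $V$ is a function of $T_J$. The $T_j$ need not be functions of $V$.

\begin{lemma}\label{lem:layers}
Let $Z_0,\ldots,Z_{K-1}$ be functions of a random variable $V$. There is a chain for $V$ such that, for $0\leq j<J$,
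\begin{align}
\E_k I(Z_k;Q|T_j)&\leq\theta_j I(V;Q|T_j)\quad\text{for every random variable $Q$}, \label{eqn:sparse}\\
\E_k I(Z_k;T_{j+1}|T_j)&\geq\theta_{j+1}I(V;T_{j+1}|T_j). \label{eqn:dense}
\end{align}
\end{lemma}

\begin{proof}
Given $T_j$, let $T_{j+1}=(T_j,Q)$, where $Q$ minimizes
\begin{align}
\E_k H(Z_k|T_j,Q)-\theta_{j+1}H(V|T_j,Q). \label{eqn:objective}
\end{align}
For each value of $T_j$, this is the problem of evaluating the lower convex envelope of a continuous function of the law of $V$. By Carath\'eodory's theorem, the minimum is attained on a finite alphabet. Since $\theta_J=0$, we may take $Q=V$ in the last step.

Comparing the minimizer with a constant $Q$ gives (\ref{eqn:dense}). For $j\geq1$, the pair $(T_j,Q)$ is a competitor in the minimization that defines $T_j$, and this gives (\ref{eqn:sparse}). For $j=0$, (\ref{eqn:sparse}) is the data processing inequality.
\end{proof}

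For an uncoded placement, $T_j$ with $j<J$ can be the set of bits stored by more than $\theta_jK$ users, and (\ref{eqn:sparse}) is then Shearer's inequality. In general, the chain is an entropy analogue of the Harder--Narasimhan filtration \cite{HN} and of the principal partition of a polymatroid \cite{Fujishige}.

For Theorem \ref{thm:cancel} we also need (\ref{eqn:sparse}) when different groups of users receive different variables $Q$. Suppose that $K=n^D$, and label the users by strings of $D$ digits in base $n$. A family $(T^k)_k$ has \emph{depth} $q$ if the joint law of $(V,T^k)$ depends only on the first $q$ digits of $k$. The next lemma uses the pigeonhole argument familiar from regularity lemmas \cite{Tao}.

\begin{lemma}\label{lem:depth}
Let $A$ be a positive integer, $D=A^J$ and $K=n^D$. Let the $Z_k$ be functions of $V$, with $H(V)=N$. There exist $q<D$ and a family of chains $(T_0^k,\ldots,T_J^k)$ of depth $q$ such that, for $0\leq j<J$,
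\begin{align}
\E_k I(Z_k;Q^k|T^k_j)&\leq\theta_j\E_k I(V;Q^k|T^k_j)+N/A, \label{eqn:sparse2}\\
\E_k I(Z_k;T^k_{j+1}|T^k_j)&\geq\theta_{j+1}\E_k I(V;T^k_{j+1}|T^k_j). \label{eqn:dense2}
\end{align}
Here (\ref{eqn:sparse2}) holds whenever the family $(T_j^k,Q^k)$ has depth $q+1$.
\end{lemma}

\begin{proof}
Along with the chains we construct nested intervals $I_0=[0,D]\supseteq I_1\supseteq\cdots\supseteq I_J$ with integer endpoints. The interval $I_j$ has length $A^{J-j}$, and $(T_0^k,\ldots,T_j^k)$ has depth equal to its left endpoint.

Suppose that step $j$ is complete. For each integer $q'\in I_j$, let $\phi(q')$ be the minimum of
\begin{align*}
\E_k\big[H(Z_k|T^k_j,Q^k)-\theta_{j+1}H(V|T^k_j,Q^k)\big]
\end{align*}
over the families $(T^k_j,Q^k)$ of depth $q'$. The minimization separates over the prefixes of length $q'$, so the minimum is attained as in (\ref{eqn:objective}).

The function $\phi$ is nonincreasing. It is at most the value given by constant $Q^k$, and at least that value minus $N$. Divide $I_j$ into $A$ equal subintervals. On one of them, $\phi$ drops by at most $N/A$. Call it $I_{j+1}$, and set $T^k_{j+1}=(T^k_j,Q^k)$ with a minimizer for its left endpoint. In the last step take $Q^k=V$.

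The final interval has the form $[q,q+1]$ and lies in every $I_j$. The two comparisons in the proof of Lemma \ref{lem:layers} now give (\ref{eqn:dense2}), and give (\ref{eqn:sparse2}) with a loss of at most $N/A$.
\end{proof}

\section{From Layers to Chains of Inequalities}
\label{sec:chains}

A layer of size $v$ per file, stored by a fraction $\theta$ of the users, should contribute about $v(1-\theta)/\theta$ to the rate. Convexity would then give $(1-\gamma)/\gamma$. The difficulty is to prove that the contributions of different layers add up, since a nonlinear message cannot be divided into pieces that belong to the layers. We obtain this additivity in two different ways.

\subsection{Local placement}

Write $W_{i,s}$ for the bits of file $i$ that lie in block $s$. Under a demand $d$, user $k$ \emph{touches} block $s$ if $W_{d_k,s}$ is nonempty. Given $\beta>0$, a block is \emph{crowded} if more than $\beta K$ users touch it.

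\begin{proposition}\label{prop:local}
Consider a code whose placement acts separately on the blocks $V_s$. Let $d$ be a random demand in which each $d_k$ is uniformly distributed, and let
\begin{align*}
\delta=\E_d\E_k\sum_{s\ \mathrm{crowded}}H(W_{d_k,s}).
\end{align*}
Then $(\gamma+3\beta)R\geq1-\gamma-2\delta$.
\end{proposition}

We start with the whole library known, and then hide the blocks in a random order, the least widely cached layers first. Differentiating an entropy along such an erasure process is the device behind the area theorem \cite{AKtB}.

\begin{proof}
Apply Lemma \ref{lem:layers} to each block $V_s$ and its functions $Z_{k,s}$. This gives chains $T_{s,0},\ldots,T_{s,J}$, and we take the tuples $(V_s,T_{s,0},\ldots,T_{s,J})$ to be independent across $s$. Let $T_j=(T_{s,j})_s$, and define
\begin{align*}
m_j=\frac1N\E_kH(Z_k|T_j),\qquad y_j=\frac1N\E_kH(V|Z_k,T_j).
\end{align*}
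Both sequences are nonincreasing and vanish at $j=J$. Also $m_0\leq\gamma$ and $y_0\geq1-\gamma$. Put $g_j=m_j-m_{j+1}$. Since $m_j+y_j=H(V|T_j)/N$, summing (\ref{eqn:dense}) over the blocks gives
\begin{align}
g_j\geq\theta_{j+1}(g_j+y_j-y_{j+1}). \label{eqn:gj}
\end{align}

Fix a demand for the moment, and write $X=X_d$. Let $\mathcal{O}_k$ be the set of uncrowded blocks that user $k$ touches, and let
\begin{align*}
\widetilde W_k=(W_{d_k,s})_{s\in\mathcal{O}_k},\qquad U_k=(Z_k,\widetilde W_k).
\end{align*}
Each block belongs to $\mathcal{O}_k$ for at most $\beta K$ users. A \emph{state} assigns a level $\ell_s\in\{0,\ldots,J\}$ to each block, and reveals $S=(T_{s,\ell_s})_s$. Write $S_{-s}$ for $S$ without its component $s$, and let
\begin{align*}
a_{s,j}=I(X;V_s|S_{-s},T_{s,j}).
\end{align*}
This is the increase in $H(X|S)$ when the level of block $s$ is lowered from $J$ to $j$. It does not depend on $\ell_s$.

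\medskip\noindent\emph{Step 1: the effect of hiding one block.}
We claim that the same change increases $\E_kI(X;U_k|S)$ by at most $(\theta_j+\beta)a_{s,j}$. Let $B=(S_{-s},T_{s,j})$, and split $U_k$ into the part $U_{k,s}$ that comes from block $s$ and the rest $U_{k,-s}$. The increase for user $k$ is
\begin{align*}
I(X;U_k|B)-I(X;U_k|B,V_s)
&=I(X;V_s|B)-I(X;V_s|B,U_k)\\
&\stackrel{(a)}{=}I(X;V_s|B)-I(X,U_{k,-s};V_s|B,U_{k,s})\\
&\leq I(X;V_s|B)-I(X;V_s|B,U_{k,s})\\
&=I(X;U_{k,s}|B),
\end{align*}
where (a) holds because different blocks are independent. The last expression is always at most $a_{s,j}$. If $s\notin\mathcal{O}_k$, it equals $I(X,S_{-s};Z_{k,s}|T_{s,j})$. By (\ref{eqn:sparse}) with $Q=(X,S_{-s})$, the average increase is therefore at most
\begin{align}
\beta a_{s,j}+\theta_jI(X,S_{-s};V_s|T_{s,j})=(\theta_j+\beta)a_{s,j}. \label{eqn:step1}
\end{align}

\medskip\noindent\emph{Step 2: decodability.}
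Suppose that every block has level at least $j$. Let $S'$ be obtained from $S$ by lowering all the blocks in $\mathcal{O}_k$ to level $j$, so that $S'$ is a function of $S$. Then
\begin{align}
H(\widetilde W_k|Z_k,T_j)
&\stackrel{(b)}{=}H(\widetilde W_k|Z_k,S')
\stackrel{(c)}{=}I(X;\widetilde W_k|Z_k,S')\nonumber\\
&\leq I(X;U_k|S)+I(X;S|S')\nonumber\\
&\stackrel{(d)}{\leq}I(X;U_k|S)+\sum_{s\in\mathcal{O}_k}a_{s,j}. \label{eqn:step2}
\end{align}
Here (b) holds because the blocks outside $\mathcal{O}_k$ are independent of those in it, and (c) holds because user $k$ decodes. For (d), lower the blocks one at a time. When block $s$ is lowered, the other blocks reveal some function $S''$ of $S_{-s}$. The entropy of $X$ then grows by at most
\begin{align*}
I(X;V_s|S'',T_{s,j})\leq I(X,S_{-s};V_s|S'',T_{s,j})=a_{s,j}.
\end{align*}

\medskip\noindent\emph{Step 3: the process.}
Give each block an independent time, uniform on $[0,1]$ and independent of $d$. Time is divided into consecutive stages, numbered $J-1,J-2,\ldots,0$, whose deterministic endpoints are chosen below. All blocks start at level $J$. A block whose time falls in stage $j$ is lowered to level $j$ at that time, and then stays there. With $S(p)$ denoting what is revealed at time $p$, let
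\begin{align*}
r(p)=\E\,H(X_d|S(p)),\qquad e(p)=\E\,\E_kI(X_d;U_k|S(p)),
\end{align*}
where $\E$ averages over the demand and the times. Both functions are continuous and nonnegative, they vanish at $p=0$, and $r(p)\leq R$.

Both are also multilinear in the distributions of the individual levels. During stage $j$, each of these distributions moves mass from $J$ to $j$ at unit speed. Hence $r'(p)=\sum_s\E\,a_{s,j}\geq0$, and (\ref{eqn:step1}) gives
\begin{align}
e'(p)\leq(\theta_j+\beta)r'(p). \label{eqn:ode1}
\end{align}
Since $d_k$ is uniform and $\sum_iH(W_i|Z_k,T_j)\geq H(V|Z_k,T_j)$, the left side of (\ref{eqn:step2}) is at least $y_j-\delta$ on average. Thus, during stage $j$,
\begin{align}
y_j-\delta\leq e(p)+\beta r'(p). \label{eqn:ode2}
\end{align}

Fix $\eta>\beta R+\delta$, and end stage $j$ as soon as $e(p)$ reaches $(y_j-\eta)^+$. A stage may have length zero. While any stage is running, (\ref{eqn:ode2}) gives $r'(p)\geq(\eta-\delta)/\beta>R$. Since $r(p)\leq R$, all the stages end before time $1$. Let
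\begin{align*}
\Delta_j=(y_j-\eta)^+-(y_{j+1}-\eta)^+\leq y_j-y_{j+1}
\end{align*}
be the growth of $e$ in stage $j$. Integrating (\ref{eqn:ode1}) over each stage yields the desired additivity:
\begin{align}
R\geq\sum_{j=0}^{J-1}\frac{\Delta_j}{\theta_j+\beta}. \label{eqn:additive}
\end{align}

\medskip\noindent\emph{Step 4: convexity.}
Let $\beta'=\beta+1/J$, and define
\begin{align*}
\Phi(\Delta,g)=\frac{\Delta(\Delta+g)}{g+\beta'(\Delta+g)}
=\frac{1}{1+\beta'}\left(\Delta+\frac{\Delta^2}{(1+\beta')g+\beta'\Delta}\right),
\end{align*}
with $\Phi(0,g)=0$. If $\Delta_j>0$, then (\ref{eqn:gj}) gives $\theta_j+\beta\leq g_j/(\Delta_j+g_j)+\beta'$. So the $j$-th term in (\ref{eqn:additive}) is at least $\Phi(\Delta_j,g_j)$. The second expression for $\Phi$ shows that it is nondecreasing in $\Delta$ and nonincreasing in $g$. By the Cauchy--Schwarz inequality, it is also subadditive. Since $\sum_j\Delta_j\geq(1-\gamma-\eta)^+$ and $\sum_jg_j\leq\gamma$, we obtain
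\begin{align}
R\geq\Phi\big((1-\gamma-\eta)^+,\gamma\big). \label{eqn:phi}
\end{align}

Put $\nu=1-\beta R-\delta$. If $\nu\leq\gamma$, the proposition is immediate. Otherwise, let $J\to\infty$ and $\eta\downarrow\beta R+\delta$ in (\ref{eqn:phi}), to get $R(\gamma+\beta\nu)\geq\nu(\nu-\gamma)$. It follows that
\begin{align*}
\gamma(R+1)\geq\gamma(R+\nu)\geq\nu(\nu-\beta R)=(1-\beta R-\delta)(1-2\beta R-\delta)\geq1-3\beta R-2\delta,
\end{align*}
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For (\ref{eqn:local1}), keep only $n=\min\{N,K\}$ users, and let $d_k=k+u \bmod N$ with $u$ uniform. The requests are distinct, so at most $b$ users touch any block. Proposition \ref{prop:local} applies with $\beta=b/n$ and $\delta=0$.

For (\ref{eqn:local2}), let the requests be independent and uniform, and let $\beta=\sqrt{b/N+1/K}$. Given $d_k$, the expected number of users touching a fixed block is at most $1+Kb/N=\beta^2K$. By Markov's inequality, that block is crowded with conditional probability at most $\beta$, so $\delta\leq\beta$. Proposition \ref{prop:local} then gives $(\gamma+3\beta)(R+1)\geq1$.
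\end{proof}

\subsection{Cancellation decoding}

There are no independent blocks here. Instead, the interference terms are functions both of the caches and of the messages and requested files. This allows the layers to be separated by conditional copies in the sense of Zhang and Yeung \cite{ZY}.

\begin{proposition}\label{prop:cancel}
Let $n\leq N$, $J$ and $A$ be positive integers, and let $L=\lceil N/n\rceil$. Every code with cancellation decoding and $K\geq n^{A^J}$ satisfies
\begin{align}
1-\frac{2LR}{N}\leq\left(\gamma+\frac1J\right)\left(\frac{nL}{N}(R+1)+\frac{nJ^2}{A}\right). \label{eqn:prop2}
\end{align}
\end{proposition}

\begin{proof}
Keep $n^{A^J}$ users, and take $q$ and the chains from Lemma \ref{lem:depth}. Let $a(k)$ be digit number $q+1$ of user $k$. Divide the files into $n$ nonempty groups $G_0,\ldots,G_{n-1}$ of at most $L$ files each. Choose $L$ demands in which user $k$ requests only files of $G_{a(k)}$, and requests each of them at least once.

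Let $X$ be the tuple of these $L$ messages. Let $C_k$ be the tuple of the corresponding terms $C_{k,d}$, and put $Y^k=(X,G_{a(k)})$. By (\ref{eqn:cancel}), $C_k$ is a function of $Z_k$ and also a function of $Y^k$, while $G_{a(k)}$ is a function of $(C_k,X)$. Define
\begin{align*}
c_j=\frac1N\E_kH(C_k|T_j^k),\qquad h_j=\frac1N\E_kH(Y^k|T_j^k),\qquad x_j=\frac1N\E_kH(V|X,T_j^k).
\end{align*}
These sequences are nonincreasing and vanish at $j=J$. Moreover,
\begin{align}
h_0\leq L(R+1)/N,\qquad x_0\geq1-LR/N. \label{eqn:initial}
\end{align}

The law of $(V,T_j^k)$ does not depend on the digit $a(k)$. Averaging over this digit, and using subadditivity of entropy, gives
\begin{align}
c_j\geq\frac1N\E_kH(G_{a(k)}|X,T_j^k)\geq\frac{x_j}{n}. \label{eqn:cx}
\end{align}

Next fix $j<J$. Draw $Q^k$ from the conditional law of $T_{j+1}^k$ given $(Y^k,T_j^k)$, conditionally independently of $V$. The family $(T_j^k,Q^k)$ has depth $q+1$, and
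\begin{align}
N(c_j-c_{j+1})&=\E_kI(C_k;T_{j+1}^k|T_j^k)\nonumber\\
&\stackrel{(e)}{=}\E_kI(C_k;Q^k|T_j^k)\nonumber\\
&\leq\E_kI(Z_k;Q^k|T_j^k)\nonumber\\
&\stackrel{(f)}{\leq}\theta_j\E_kI(V;Q^k|T_j^k)+N/A\nonumber\\
&\stackrel{(g)}{=}\theta_j\E_kI(Y^k;T_{j+1}^k|T_j^k)+N/A\nonumber\\
&=N\theta_j(h_j-h_{j+1})+N/A. \label{eqn:copy}
\end{align}
Here (e) holds because $C_k$ is a function of $Y^k$, and $(Y^k,T_j^k,Q^k)$ has the same law as $(Y^k,T_j^k,T_{j+1}^k)$. Step (f) is (\ref{eqn:sparse2}). Step (g) uses the same equality in law, the conditional independence of $Q^k$ and $V$, and the fact that $Y^k$ is a function of $V$.

Let $\xi_j=x_j-x_{j+1}$. Let $\lambda_j=h_j-h_{j+1}$ for $j<J-1$, and let $\lambda_{J-1}=h_{J-1}+J^2/A$. Since $\theta_{J-1}=1/J$, the extra term absorbs the accumulated error in (\ref{eqn:copy}). With (\ref{eqn:cx}), we get
\begin{align*}
\sum_{j=l}^{J-1}\xi_j=x_l\leq nc_l\leq n\sum_{j=l}^{J-1}\theta_j\lambda_j,\qquad 0\leq l<J.
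\end{align*}
Multiply the inequality for $l=0$ by $1/\theta_0$, and the one for $l\geq1$ by $1/\theta_l-1/\theta_{l-1}>0$. Adding them gives
\begin{align}
\sum_{j=0}^{J-1}\frac{\xi_j}{\theta_j}\leq n\sum_{j=0}^{J-1}\lambda_j=nh_0+\frac{nJ^2}{A}. \label{eqn:rateside}
\end{align}

On the other hand, $X$ is a function of $V$, so
\begin{align*}
N\xi_j=\E_kI(V;T_{j+1}^k|X,T_j^k)\leq\E_kI(V;T_{j+1}^k|T_j^k).
\end{align*}
Summing (\ref{eqn:dense2}) over $j$ therefore gives $\sum_j\theta_{j+1}\xi_j\leq\gamma$. As $\sum_j\xi_j=x_0\leq1$, it follows that
\begin{align}
\sum_{j=0}^{J-1}\theta_j\xi_j\leq\gamma+\frac1J. \label{eqn:memoryside}
\end{align}
By the Cauchy--Schwarz inequality, the product of the left sides of (\ref{eqn:rateside}) and (\ref{eqn:memoryside}) is at least $x_0^2\geq2x_0-1$. Substituting (\ref{eqn:initial}) proves (\ref{eqn:prop2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cancel}]
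For (\ref{eqn:cancel1}), choose an integer $n\geq9/\epsilon$, and let $J=n$, $A=n^4$ and $n_0=n^{A^J}$. If $N\geq n_0$, then $N\geq n^2$ and $nL/N\leq1+1/n$. Hence (\ref{eqn:prop2}) gives
\begin{align*}
1-\frac{4R}{n}\leq\left(\gamma+\frac1n\right)\left(1+\frac2n\right)(R+1)\leq\left(\gamma+\frac5n\right)(R+1),
\end{align*}
so that $(\gamma+9/n)(R+1)\geq1$.

For (\ref{eqn:cancel2}), we may assume $R\leq N$. Take $n=N$, so that $L=1$, and let $A=J^3$. Multiplying (\ref{eqn:prop2}) by $N$ gives $N-2R\leq M(R+1)+O(N^2/J)$, with an absolute implied constant. The bound follows by taking $J$ large.
\end{proof}

\section{Conclusion}

For a fixed cache fraction $\gamma$, the rate $(1-\gamma)/\gamma$ is the limit of coded caching in large systems, among all codes with $o(N)$-local placement or cancellation decoding. The layer structure of Section \ref{sec:layers} exists for every placement, and the two assumptions serve to make the rates of the layers add up. Whether they add up without either assumption remains open, as does the exact unrestricted tradeoff for $N=K=3$. The thresholds in Theorem \ref{thm:cancel} are very large, and no attempt has been made to reduce them.

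\end{document}
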